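# SGD with Pseudo-labels Collapses Almost Surely in Test-Time Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a $K$-class linear softmax model that adapts to unlabeled test samples by stochastic gradient descent (SGD) on its own pseudo-labels. Methods of this kind are observed to collapse when they run for a long time. We prove that sampling noise alone makes collapse inevitable. Suppose that the features are i.i.d. with a regular bounded-support density, such as an arbitrary Gaussian mixture restricted to a ball around the origin. Then, with probability one, SGD with hard labels eventually assigns one fixed class to every input and never recovers. This holds for every number of classes, dimension, constant step size, constant batch size and source model, including the Bayes classifier. The same holds for conjugate labels (entropy minimization) when $K=2$, and for every $K$ once the hard-label loss has any positive weight. For pure conjugate labels with $K\ge3$, the model either collapses or two of its classes come arbitrarily close to merging. In the binary case we also show that batches of size about $\log^2t$ at time $t$ restore convergence to a good classifier.

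## 1 Introduction

In fully test-time adaptation, a model trained on a source domain is updated using only unlabeled samples from a new domain. The usual method is Algorithm 1: construct pseudo-labels from the current predictions, then take a gradient step. Common choices are hard labels (Lee, 2013) and conjugate labels (Goyal et al., 2022). Under cross-entropy, conjugate labels give the entropy objective of Tent (D. Wang et al., 2021).

Existing guarantees explain why this can help. Chen et al. (2020) analyze projected gradient descent, and Frei et al. (2022) analyze weight-normalized SGD with a batch size and a horizon tuned to the target accuracy. Wang and Wibisono (2023) study the unmodified update in a binary Gaussian model. They prove convergence of the population dynamics for conjugate labels under square loss, and for both kinds of labels under logistic and exponential loss on noiseless data. They leave the multi-class case and the finite-sample dynamics open.

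Long experiments show a different behavior. Entropy minimization can end up predicting a single class (Niu et al., 2023). Press et al. (2023) find that nearly all the methods they test, including Tent and conjugate labels, eventually do worse than no adaptation. The collapse results that we know of assume a cause. Hoang et al. (2024) inject pseudo-label errors into a one-dimensional binary model. Z. Wang et al. (2026) adapt a single shared logit shift and need a majority class. Kang and Guo (2026) start from a batch on which one class is already ranked first everywhere. This leaves a basic question: is Algorithm 1 safe when the stream is i.i.d., the classes are balanced, the source model is good and the step size is small?

We show that it is not. For a linear softmax model with intercepts, Proposition 1 proves almost sure collapse to a single class, for any number of classes and without a parametric model for the data. Only for pure conjugate labels with $K\geq 3$ is our conclusion weaker. Proposition 2 identifies sampling noise as the cause. In a truncated Gaussian model, population gradient descent converges to the Bayes classifier, and so does SGD with slowly growing batches, with high probability. From the same initial point, SGD with any fixed batch size collapses.

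> **Algorithm 1: Test-time adaptation by SGD with pseudo-labels**
>
> **Input:** source model $\theta_0\in\mathbb R^{K\times(d+1)}$, step size $\eta>0$, batch size $B$.
>
> For $t=0,1,2,\dots$
> 1. Draw fresh i.i.d. samples $x_{t,1},\dots,x_{t,B}$ from the new domain and set $z_{t,i}=(x_{t,i},1)$.
> 2. Set $\bar G_t=\frac1B\sum_iG(\theta_tz_{t,i})z_{t,i}^\top$, where $G$ is the negative gradient of the self-training loss.
> 3. Update $\theta_{t+1}=\theta_t+\eta\bar G_t$.

## 2 Preliminaries

The model has rows $\theta_k=(w_k,b_k)$, scores $h=\theta z$ with $z=(x,1)$, and probabilities $p=\operatorname{softmax}(h)$. It predicts $k(h)$, the smallest index maximizing $h_k$. We write $\operatorname{LSE}(h)=\log\sum_ke^{h_k}$, and $|\cdot|$ is the Euclidean or Frobenius norm.

**Hard labels:** The label $y$ in the cross-entropy $\operatorname{LSE}(h)-y\cdot h$ is replaced by the one-hot vector $e_{k(h)}$.

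**Conjugate labels (Goyal et al., 2022):** The label is replaced by $\nabla\operatorname{LSE}(h)=p$, and the resulting loss is the entropy of $p$.

*Table 1: Self-training losses and their negative gradients.*

| Labels | Loss $\psi(h)$ | $G_k(h)=-\partial_k\psi(h)$ |
|---|---|---|
| Hard | $\operatorname{LSE}(h)-\max_kh_k$ | $\mathbf 1\{k=k(h)\}-p_k$ |
| Conjugate | $\operatorname{LSE}(h)-p\cdot h$ | $p_k(h_k-p\cdot h)$ |

We treat both together. Fix $\lambda\in[0,1]$ and put
$$\psi=\lambda\psi^{\rm hard}+(1-\lambda)\psi^{\rm conj},\qquad G=\lambda G^{\rm hard}+(1-\lambda)G^{\rm conj}.$$
For a set $S$ of classes, let $G_S=\sum_{k\in S}G_k$. Let $\Delta_k=\max_jh_j-h_k$, and let $\Delta$ be the gap between the two largest scores. Define
$$\omega(t)=\begin{cases}e^{-t},&\lambda=1,\\(1+t)e^{-t},&\lambda<1,\end{cases}\qquad\ell(t)=(1+t)\,\omega(t).$$

**Lemma 1.** *The following hold with constants $c,C>0$ depending only on $K$ and $\lambda$.*

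1. *$\sum_kG_k=0$, $|G_k|\le C\omega(\Delta_k)$, $|G|\le C\omega(\Delta)$, and $c\omega(\Delta)\le\psi\le C\omega(\Delta)$.*
2. *$0\le\langle G,h\rangle\le\sum_k|G_k|\Delta_k\le C\ell(\Delta)$. The function $\langle G,h\rangle$ is continuous and vanishes only when all scores are equal. If $\lambda>0$, then $\langle G,h\rangle+|G|^2\ge c\ell(\Delta)$.*
3. *If $\Delta_k\ge K$, then $-G_k\ge c\omega(\Delta_k)$.*
4. *Where $\Delta\ge1$, the loss is smooth and $|\nabla^2\psi|\le C\psi$.*

The proof is in Appendix A. Adding the same vector to all rows changes nothing, and the sum of the rows is conserved. We therefore assume that parameters are *centered*, meaning $\sum_k\theta_k=0$. We exclude the uniform predictor $\theta_0=0$.

## 3 Theoretical framework: star-shaped feature distributions

We assume nothing about the true labels.

**Assumption 1.** The features have a density $\rho$ with compact support $\mathcal X\subset\mathbb R^d$. There are $\alpha\ge d$ and a closed ball $\mathcal B$ of positive radius such that every $x_0\in\mathcal B$ satisfies

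- (i) $\rho(x_0+s(x-x_0))\ge s^{\alpha-d}\rho(x)$ for all $x$ and all $s\in(0,1]$;
- (ii) $1+x\cdot x_0>0$ for all $x\in\mathcal X$.

Every positive Lipschitz density on a convex body qualifies, provided that the body has the origin in its interior or lies in the nonnegative orthant (Appendix B). In particular, the density may have arbitrarily deep valleys between the classes.

We use (i) as follows. In polar coordinates around $x_0$, the radial density is $r^{\alpha-1}$ times a nonincreasing function of $r$. It is thus a mixture of the functions $r^{\alpha-1}\mathbf 1\{r\le r_1\}$. Hence there is a probability measure $\nu=\nu_{x_0}$ with
$$\mathbb Ef(x)=\int\mathbb E_{\rm ray}[f]\,d\nu(x_1),\qquad\mathbb E_{\rm ray}[f]=\int_0^1f\big(x_0+s(x_1-x_0)\big)\,\alpha s^{\alpha-1}ds.\tag{1}$$
We call these segments *rays*. Almost every ray lies in $\mathcal X$, and $\mathcal X$ is the closure of the union of these rays. So $\mathcal X$ is connected.

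> **Collapse.** A run *collapses* if there is a class $k$ such that
> $$\min_{x\in\mathcal X}\ \min_{j\ne k}\ (\theta_{t,k}-\theta_{t,j})\cdot z\longrightarrow\infty.$$

From some time on, a collapsed run predicts $k$ on every input, and its confidence tends to one uniformly. With balanced classes, its accuracy is then exactly $1/K$.

**Related works on the tools:** Condition (i) is the $\alpha$-unimodality of Olshen and Savage (1970), and (1) is their representation. We also use the representation of softmax by Gumbel perturbations (McFadden, 1974), and we touch a closed set with smooth test functions as in the theory of viscosity solutions (Crandall et al., 1992). The directions of random walks with asymptotically vanishing drift are studied by MacPhee et al. (2010) and Georgiou et al. (2019). Our walk has degenerate noise and a singular drift, and we do not use their results.

## 4 (A negative result) Collapse of SGD with a constant batch size

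Define the relative separation of the classes by
$$\operatorname{sep}(\theta)=\frac{\min_{j\ne k}|\theta_j-\theta_k|}{\max_{j,k}|\theta_j-\theta_k|}.$$

**Proposition 1.** *Suppose that Assumption 1 holds. Let $K\ge2$, $\eta>0$, $B\ge1$ and $\theta_0\neq0$ be arbitrary.*

*(a) If $\lambda>0$, Algorithm 1 collapses almost surely.*

*(b) If $\lambda=0$, then almost surely it collapses or $\inf_t\operatorname{sep}(\theta_t)=0$. In particular, it collapses almost surely when $K=2$.*

When $\lambda=0$, equal rows stay equal. So (b) implies that entropy minimization almost surely does not converge in direction to any non-constant classifier with distinct rows.

The mechanism is as follows. When $|\theta|\approx R$ is large, a fraction of order $1/R$ of the samples falls near a decision boundary. Each of them moves $\theta$ by order one, with a mean that is typically of order $1/R$. About $R^2$ such samples double the norm. Over that period the drift and the noise are both of order $R$, so the noise never averages out.

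This picture fails when a class occupies a thin layer between two others, because the mean step is then of order one. It also fails when two rows nearly coincide. Section 4.1 shows that the large drift has a definite sign. Sections 4.2 and 4.3 reduce the problem to a neighborhood of one extremal configuration, and Section 4.4 constructs a submartingale there.

### 4.1 An inequality along rays

For a Lipschitz function $y$, let $\|y\|$ be its supremum norm plus its Lipschitz constant.

**Lemma 2.** *Let $\beta,\gamma\in\mathbb R^K$ and $h(s)=\beta+s\gamma$. For every level $c_0\in\mathbb R$ and every Lipschitz $y:[0,1]\to[0,\infty)$,*
$$\int_0^1y(s)\sum_kG_k(h(s))\,(\beta_k-c_0)_+\,s^{\alpha-1}ds\ \ge\ -C\|y\|\int_0^1\ell\big(\Delta(h(s))\big)\,s^{\alpha-1}ds,$$
*where $C$ depends only on $K,\lambda,\alpha$.*

*Proof.* By shift invariance we may take $c_0=0$, and we may assume that some $\beta_k$ is positive. Put $g(s)=\sum_kG_k(h(s))\beta_k^+$ and
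$$n(h)=\inf_{t\ge0}\max_k\,(h_k+t\beta_k).$$
The function $n$ is finite, convex, positively homogeneous and $1$-Lipschitz in the supremum norm. The convex function $t\mapsto\max_k(h_k+t\beta_k)$ has slope $\beta_{k(h+t\beta)}$ almost everywhere, so
$$\tfrac{d}{dt}\,n(h+t\beta)=\beta^+_{k(h+t\beta)}\quad\text{for a.e. }t.\tag{2}$$

Let $\xi$ have independent standard Gumbel coordinates, shifted to have mean zero, and set $n_\tau(h)=\mathbb E\,n(h+\tau\xi)$. This function is smooth for $\tau>0$, convex in $\tau$, and jointly homogeneous of degree one in $(h,\tau)$. Write $\dot n$ and $\ddot n$ for its first two $\tau$-derivatives at $\tau=1$. Jensen's inequality and convexity give
$$0\le n_1-n_0\le\dot n,\qquad\ddot n\ge0.\tag{3}$$

The index $k(h+\tau\xi)$ has law $\operatorname{softmax}(h/\tau)$. So (2) gives $\beta\cdot\nabla n_\tau=\sum_k\operatorname{softmax}(h/\tau)_k\beta_k^+$. Using $sh'(s)=h-\beta$, Euler's identity, and $n_0(h(s))=s\,n(\gamma+\beta/s)$, we obtain, for a.e. $s$,
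$$s\frac{dn_0}{ds}=n_0-\beta^+_{k(h)},\qquad s\frac{dn_1}{ds}=n_1-\dot n-\sum_kp_k\beta_k^+,\qquad s\frac{d\dot n}{ds}=-\ddot n+\sum_kG_k^{\rm conj}\beta_k^+.$$
Let $\Phi(s)$ be the value of $\lambda(n_1-n_0)+(1-\lambda)\dot n$ at $h(s)$. It is Lipschitz in $s$, and (3) shows that
$$\Phi\ge0,\qquad s\Phi'\le g.\tag{4}$$

Next we bound $\Phi$ at points where the top class $k^*=k(h)$ has $\beta_{k^*}>0$. There $n(h)=\max_kh_k$. Since $n\le\max$ everywhere, $n_1-n_0\le\psi^{\rm hard}$. Moreover, $\partial_\tau n(h+\tau\xi)=\xi_{k^*}$ at $\tau=1$, almost surely off the event $E=\{k(h+\xi)\ne k^*\}$. This event has probability at most $Ke^{-\Delta}$, and $\xi$ has exponential tails. Hence
$$\dot n\le2\,\mathbb E\big[|\xi|_\infty\mathbf 1_E\big]\le2\Delta\,\mathbb P(E)+2\,\mathbb E(|\xi|_\infty-\Delta)_+\le C(1+\Delta)e^{-\Delta}.$$
So $\Phi\le C\ell(\Delta)$ at such points.

Since $h(s)/s=\gamma+\beta/s$, the number $\beta_{k(h(s))}$ is nonincreasing in $s$, and it is positive for small $s$. Let $s_*\in(0,1]$ be the supremum of the $s\leq 1$ at which it is positive. Put $W(s)=y(s)s^\alpha$, so that $W(0)=0$ and $|W'|\le C\|y\|s^{\alpha-1}$. By (4) and integration by parts,
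$$\int_0^1W(s\wedge s_*)\,g\,\frac{ds}s\ \ge\ -\int_0^{s_*}W'\Phi\,ds\ \ge\ -C\|y\|\int_0^1\ell(\Delta)s^{\alpha-1}ds.$$

It remains to replace $W(s_*)$ by $W(s)$ for $s>s_*$. If $s_*<1$, some class $j$ with $\beta_j\le0$ has a maximal score at $s_*$. For $s>s_*$ and $\beta_k>0$, linearity gives
$$\Delta_k\ge h_j(s)-h_k(s)\ge\beta_k(s-s_*)/s_*\ge\beta_k(s-s_*)/s.$$
Therefore
$$|W(s)-W(s_*)|\,\frac{|g|}s\le C\|y\|s^{\alpha-1}\sum_k|G_k|\Delta_k\le C\|y\|s^{\alpha-1}\ell(\Delta).$$
Integrating this bound completes the proof. $\square$

### 4.2 The rescaled dynamics

Write $\theta=R\vartheta$ with $R\ge1$. Let $\bar x$ be the center of $\mathcal B$, and put $\bar z=(\bar x,1)$ and $r_0=2|\bar z|+2$. We work in $\{|\vartheta|\le r_0\}$. Constants may depend on the problem data and on points fixed earlier, but never on $R$ or on the variable $\vartheta$.

Evaluate $G$ and $\Delta$ at $h=R\vartheta z$, and let $\vartheta'=\vartheta+\eta\bar G/R$ be the next state. Define
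$$a=\mathbb E\,\ell(\Delta),\qquad\mathcal Df=R\,\mathbb E\langle G,\nabla f(\vartheta)z\rangle,\qquad\mathcal Lf=R^2\,\mathbb E[f(\vartheta')-f(\vartheta)].$$
The step $\bar G$ is bounded and $\mathbb E|\bar G|^2\le Ca$. So for smooth $f$ and large $R$, Taylor's formula gives, locally uniformly,
$$\mathcal Lf=\eta\,\mathcal Df+O(a).\tag{5}$$

Fix $dK^2+1$ points $x^{(i)}\in\mathcal B$ such that any $d+1$ of the vectors $z^{(i)}=(x^{(i)},1)$ are linearly independent. Set
$$Z(\vartheta)=\sum_i\sum_k\exp(\vartheta_k\cdot z^{(i)}).$$
The *blocks* of a parameter $\vartheta^*$ are the maximal sets of classes with equal rows. The next lemma says that the drift of $Z$ controls the drift of every block.

**Lemma 3.** *There is $C_0$ such that $\Gamma:=\mathcal DZ+C_0a\ge0$ and the following holds. Every $\vartheta^*$ with $|\vartheta^*|<r_0$ has a neighborhood on which*
$$R\,\big|\mathbb E[y(x)G_S]\big|\le C\|y\|\,\Gamma$$
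*for all blocks $S$ of $\vartheta^*$ and all Lipschitz $y:\mathcal X\to\mathbb R$.*

*Proof.* Let $I$ be a compact interval containing all values $\vartheta_k\cdot z^{(i)}$. For $g\in C^2(I)$ define the bilinear form
$$A_i(y,g)=R\,\mathbb E\Big[y(x)\sum_kG_k\,g(\vartheta_k\cdot z^{(i)})\Big].$$
A convex nondecreasing $g$ is a constant plus a positive mixture of hinges $(t-c_0)_+$, of total mass $\max_Ig'$. Constants contribute nothing, since $\sum_kG_k=0$. Apply Lemma 2 on the rays from $x^{(i)}$ and use (1). For such $g$ and for $y\ge0$, this gives
$$A_i(y,g)\ge-C\|y\|\,(\max\nolimits_Ig')\,a.\tag{6}$$

The function $y_i=z\cdot z^{(i)}$ is bounded below by a positive constant, and $\mathcal DZ=\sum_iA_i(y_i,\exp)$. By (6), we can choose $C_0$ so that $\Gamma\ge a$ and $\Gamma\ge A_i(y_i,\exp)$ for every $i$.

Now let $\|y\|\le1$ and let $g\in C^2(I)$ be arbitrary. For a small $t>0$ depending only on $g$, the functions $y_i\pm ty$ are nonnegative and $\exp\pm tg$ are convex and nondecreasing. By (6),
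$$2A_i(y_i,\exp)-2t^2A_i(y,g)=A_i(y_i+ty,\exp-tg)+A_i(y_i-ty,\exp+tg)\ge-Ca.$$
Applying this to both $y$ and $-y$ gives $|A_i(y,g)|\le C_g\Gamma$.

A nonzero vector is orthogonal to at most $d$ of the $z^{(i)}$. So for some $i$, distinct rows of $\vartheta^*$ have distinct scores at $z^{(i)}$. Choose $g$ equal to one near the score of $S$ and zero near the other scores. Then $A_i(y,g)=R\,\mathbb E[yG_S]$ near $\vartheta^*$. $\square$

Fix a centered $\vartheta^*$ with $0<|\vartheta^*|<r_0$. It has at least two blocks. Let $P$ be the orthogonal projection of $\mathbb R^K$ that subtracts the mean within each block, and put $Q(\vartheta)=|P\vartheta|^2$. Let $\Delta_{\rm out}$ be the gap between the top score and the best score outside the block of $k(h)$, and put $a_{\rm out}=\mathbb E\,\ell(\Delta_{\rm out})$.

**Lemma 4.** *In a neighborhood of $\vartheta^*$,*
$$\big|\mathcal D(|\vartheta-\vartheta^*|^2)\big|\le Ca+C|\vartheta-\vartheta^*|\,\Gamma,\qquad|\mathcal DQ|\le Ca+C\sqrt Q\,\Gamma.\tag{7}$$
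*If $\lambda>0$, or if all blocks are singletons, then also*
$$\mathcal LQ\ge ca-Ca_{\rm out}-C\sqrt Q\,\Gamma.\tag{8}$$

*Proof.* Let $q=\sum_S\sum_{k\in S}G_k\,(h_k-\max_{j\in S}h_j)$. Lemma 1 gives $|q|\le C\ell(\Delta)$. If the rows of $\vartheta^\circ$ are constant on each block, then
$$R\langle G,(\vartheta-\vartheta^\circ)z\rangle=q+R\sum_SG_S\,y_S,\qquad y_S(x)=\max_{k\in S}\,(\vartheta_k-\vartheta^\circ_k)\cdot z.$$
Here $\|y_S\|\le C|\vartheta-\vartheta^\circ|$. Apply Lemma 3 with $\vartheta^\circ=\vartheta^*$ and with $\vartheta^\circ=\vartheta-P\vartheta$. This proves (7), and it also shows that $\mathcal DQ\ge2\,\mathbb Eq-C\sqrt Q\,\Gamma$.

If all blocks are singletons, then $Q=0$ and $a_{\rm out}=a$, so (8) is trivial. Suppose that $\lambda>0$. Since $Q$ is quadratic and $|z|\ge1$,
$$\mathcal LQ=\eta\,\mathcal DQ+\eta^2\,\mathbb E|P\bar G|^2\ge\eta\,\mathcal DQ+\frac{\eta^2}B\,\mathbb E|PG|^2.$$
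The sums $q$ and $\langle G,h\rangle=-\sum_kG_k\Delta_k$ agree on the block of $k(h)$, so they differ by $O(\ell(\Delta_{\rm out}))$. Every block has $|G_S|\le C\omega(\Delta_{\rm out})$, so $|PG|^2\ge|G|^2-C\ell(\Delta_{\rm out})$. Lemma 1(2) now gives (8). $\square$

### 4.3 The limit set of runs that do not collapse

We first observe that
$$|\theta_t|\uparrow\infty\quad\text{almost surely.}\tag{9}$$
Indeed, Lemma 1(2) shows that the increments of $|\theta_t|^2$ are nonnegative and bounded. Their conditional mean is at least $2\eta\,\mathbb E\langle G,h\rangle$. This is continuous and positive on nonzero centered parameters, so it is bounded below on each compact annulus. The conditional Borel–Cantelli lemma gives (9).

The next lemma shows that a constant prediction with a large margin is a trap. Its proof compares the log-loss with the norm, an idea from Lyu and Li (2020).

**Lemma 5.** *Suppose that one class is the unique maximizer of $\vartheta^*z$ for all $x\in\mathcal X$. If $R_n\to\infty$ and $\theta^n/R_n\to\vartheta^*$, then the probability of collapse from $\theta^n$ tends to one.*

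*Proof.* Say the class is $1$. Let
$$m(\theta)=\min_{x\in\mathcal X}\min_{k\ne1}(h_1-h_k),\qquad L(\theta)=\mathbb E\,\psi(\theta z),\qquad\Lambda(\theta)=L(\theta)e^{\zeta|\theta|},$$
where $\zeta>0$ is small. Consider the region $\{m\ge m_0\}$ for a large constant $m_0$.

By Lemma 1, a step $\delta\theta$ from this region satisfies $|\delta\theta|\le C\omega(m_0)$ and $\mathbb E|\delta\theta|\le CL$. In particular, it changes $m$ by at most one. Also $\mathbb E\,\delta\theta=-\eta\nabla L$ and $CL\ge|\nabla L|\ge|\partial_{b_1}L|=\mathbb EG_1\ge cL$. Taylor's formula and Lemma 1(4) give
$$\frac{\mathbb E\,\Lambda(\theta+\delta\theta)}{\Lambda(\theta)}\le1-\eta\frac{|\nabla L|^2}L+C\big(\zeta+\omega(m_0)\big)L\le1.$$
So $\Lambda(\theta_t)$, stopped on leaving the region, is a nonnegative supermartingale.

By compactness, balls of radius $\zeta/4$ centered in $\mathcal X$ have probability bounded below. Use such a ball around a point of smallest margin. Whenever $m\ge0$, this gives
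$$\Lambda(\theta)\ge c_\zeta\exp\big(\zeta|\theta|/2-m(\theta)\big).$$
If $\zeta|\vartheta^*|<m(\vartheta^*)$, then $\Lambda(\theta^n)\to0$. By Ville's inequality, the stopped process stays below $c_\zeta e^{-m_0}$ with probability tending to one. On that event, $m(\theta_t)>m_0+\zeta|\theta_t|/2$ up to and including the stopping time. So the run never stops, and it collapses by (9). $\square$

Suppose from now on that Proposition 1 fails. Then the event
$$E_0=\{\text{no collapse, and }\operatorname{sep}(\theta_t)\ge\delta_0\text{ for all }t\}$$
has positive probability, where $\delta_0=0$ in case (a) and $\delta_0>0$ in case (b). Let $\pi(\theta)$ be the probability of $E_0$ for a run started at $\theta$. By the Markov property, $\pi(\theta_t)$ is a submartingale that dominates $\mathbb P(E_0\mid\theta_0,\dots,\theta_t)$. Lévy's zero–one law shows that $\pi(\theta_t)\to1$ almost surely on $E_0$. Define
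$$\mathcal K=\Big\{\lim_n\theta^n/R_n:\ \theta^n\text{ centered},\ R_n\to\infty,\ \pi(\theta^n)\to1\Big\}.$$
This is a closed cone with three properties.

- It contains a nonzero point, by (9).
- Each of its points has a tie for the top score at some $x\in\mathcal X$, by Lemma 5 and the connectedness of $\mathcal X$.
- In case (b), its nonzero points have distinct rows. Hence (8) is available at its nonzero points in both cases.

We now select an extremal point of $\mathcal K$. Fix $\varepsilon\in(0,1]$ such that $\varepsilon r_0$ is smaller than the radius of $\mathcal B$. Writing $\vartheta_k=(w_k,b_k)$, define
$$\varphi(\vartheta_k)=\vartheta_k\cdot\bar z+\tfrac\varepsilon2|w_k|^2,\qquad J(\vartheta)=\max_k\varphi(\vartheta_k).$$
For a nonempty proper set $S$ of classes, put $u_S=\max_{k\in S}h_k-\max_{k\notin S}h_k$. By Lemma 1(3) and Assumption 1(ii), there is $c_1>0$ such that
$$u_S\in[K,K+1]\quad\Longrightarrow\quad G_S\,(1+x\cdot x_0)/|S|\ge3c_1\qquad(x\in\mathcal X,\ x_0\in\mathcal B).\tag{10}$$
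Let $\kappa_0=c_1/\sup(|G||z|)$.

Call a pair $(\vartheta^*,F)$ *admissible* if $\vartheta^*\in\mathcal K$, $0<|\vartheta^*|<r_0$, the function $F$ is smooth near $\vartheta^*$, and:

- (A1) the restriction of $J+F$ to $\mathcal K$ has a local maximum at $\vartheta^*$;
- (A2) $|\nabla F(\vartheta^*)+2\vartheta^*|<\kappa_0$;
- (A3) for some $\kappa>0$ and $C$, we have $\mathcal DF\ge\kappa\Gamma-Ca$ near $\vartheta^*$, for all $R\ge1$.

**Lemma 6.** *There are an admissible pair $(\vartheta^*,F)$ and $\varepsilon_1>0$ such that $J+F+\varepsilon_1\sqrt Q$ also has a local maximum on $\mathcal K$ at $\vartheta^*$. Here $Q$ is defined by the blocks of $\vartheta^*$.*

*Proof.* We first show that admissible pairs exist. Take $F=-|\vartheta|^2+\kappa(Z+|\vartheta|)$ with $\kappa>0$ small. On centered parameters, $J\ge0$ and $Z\ge Z(0)$. So $J+F$ exceeds its value at $0$ at all small nonzero points of $\mathcal K$. On the sphere $|\vartheta|=r_0$ we have $J-|\vartheta|^2\le-r_0$. Hence, for small $\kappa$, a maximizer of $J+F$ on $\mathcal K\cap\{|\vartheta|\le r_0\}$ is nonzero and interior. Condition (A2) holds for small $\kappa$. Condition (A3) holds because $\mathcal D(|\vartheta|^2)=2\,\mathbb E\langle G,h\rangle=O(a)$.

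Now choose an admissible pair for which $\vartheta^*$ has the largest possible number of blocks. Put $\tilde F=F-|\vartheta-\vartheta^*|^2$. Take a small closed ball $U$ centered at $\vartheta^*$, contained in $\{0<|\vartheta|<r_0\}$, on which distinct blocks stay apart and (7) holds. After shrinking $U$, we have $|\nabla\tilde F+2\vartheta|<\kappa_0$ and $\mathcal D\tilde F\ge\frac\kappa2\Gamma-Ca$ on $U$, and $\vartheta^*$ is the unique maximizer of $J+\tilde F$ on $\mathcal K\cap U$.

For small $\varepsilon_1$, a maximizer $\vartheta^\circ$ of $J+\tilde F+\varepsilon_1\sqrt Q$ on $\mathcal K\cap U$ lies in the interior of $U$. Suppose that $Q(\vartheta^\circ)>0$. Then $\sqrt Q$ is smooth near $\vartheta^\circ$ and its gradient has norm one. Also, (7) gives $\mathcal D\sqrt Q\ge-Ca/\sqrt Q-C\Gamma$, with $C$ independent of $\varepsilon_1$. So $(\vartheta^\circ,\tilde F+\varepsilon_1\sqrt Q)$ is admissible if $\varepsilon_1$ is small. But $\vartheta^\circ$ has more blocks than $\vartheta^*$, which contradicts our choice.

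Therefore $Q(\vartheta^\circ)=0$. The two points have the same blocks, and $(\vartheta^\circ,\tilde F)$ is the required pair. $\square$

### 4.4 Proof of Proposition 1

Take $\vartheta^*,F,\varepsilon_1,Q$ from Lemma 6. All estimates below are for $\vartheta$ near $\vartheta^*$ and for large $R$.

**Step 1: the leading block wins at a point of $\mathcal B$.** Say that class $1$ attains $J(\vartheta^*)$, and let $S$ be its block. The point $x_0=\bar x+\varepsilon w_1^*$ is interior to $\mathcal B$. With $z_0=(x_0,1)$, we have the identity
$$\varphi(\vartheta_k)=J(\vartheta^*)+(\vartheta_k-\vartheta_1^*)\cdot z_0+\tfrac\varepsilon2|w_k-w_1^*|^2.\tag{11}$$
It implies that $(\vartheta_k^*-\vartheta_1^*)\cdot z_0<0$ for $k\notin S$. This is immediate if $w_k^*\ne w_1^*$. Otherwise the quantity equals $b_k^*-b_1^*$, which is nonpositive and nonzero.

Choose $x_\pm=x_0\pm v\in\mathcal B$ with $v$ small and generic, and put $z_\pm=(x_\pm,1)$. For some $\delta>0$, distinct rows of $\vartheta^*$ then have scores at least $4\delta$ apart at both points, with $S$ on top. Let $t_{k,\pm}=(\vartheta_k-\vartheta_k^*)\cdot z_\pm$ and restrict to $|t_{k,\pm}|\le\delta$. Define
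$$J_0(\vartheta)=\frac1{2|S|}\sum_\pm\sum_{k\in S}\Big(t_{k,\pm}+\frac{t_{k,\pm}^2}{4\delta}\Big).$$
By (11),
$$J_0\le J-J(\vartheta^*)+C|\vartheta-\vartheta^*|^2.\tag{12}$$

The quadratic term turns the gradient of $J_0$ into a hinge. With $c_\pm=\vartheta_1^*\cdot z_\pm-2\delta$, every class $k$ satisfies
$$\nabla_{\vartheta_k}J_0=\frac1{4\delta|S|}\sum_\pm(\vartheta_k\cdot z_\pm-c_\pm)_+\,z_\pm,$$
$$(\vartheta_k\cdot z_\pm-c_\pm)_+=(\vartheta_k\cdot z_\pm-c_\pm-\delta)_++\delta\,\mathbf 1\{k\in S\}.$$
Apply Lemma 2 on each ray from $x_+$, at both levels $Rc_+$ and $R(c_++\delta)$. Apply it also on each ray from $x_-$, at level $Rc_-$. For a suitable $C$ we obtain
$$N:=\mathcal DJ_0+Ca\ \ge\ c\int\max\big\{0,\ R\,\mathbb E_{\rm ray}[(z\cdot z_+)G_S]\big\}\,d\nu_{x_+}\ \ge\ 0.\tag{13}$$

**Step 2: the leading block controls $a_{\rm out}$.** Let $u=u_S$ and $V=\mathbb P(u\in[K,K+1])$. We claim that for every $\delta'\in(0,1]$ and all large $R$,
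$$a_{\rm out}\le C\big(V+\delta'N+e^{-\delta'R/2}\big),\tag{14}$$
with $C$ independent of $\delta'$. We consider two kinds of rays from $x_+$.

*Rays on which $u\le K$ somewhere.* As a function of $s$, the margin $u$ is $CR$-Lipschitz, and $u(0)\ge2\delta R$. So it spends a length at least $c/R$ in $[K,K+1]$, all of it in $\{s\ge c\}$. Hence $\mathbb E_{\rm ray}[\mathbf 1\{u\in[K,K+1]\}]\ge c/R$.

If $j$ and $k$ lie in different blocks, the affine function $h_j-h_k$ has absolute value at least $2\delta R$ at $s=0$. Either its slope has absolute value at least $\delta R$, or the function itself has absolute value at least $\delta R$ throughout. In both cases $\int_0^1\ell(|h_j-h_k|)\,ds\le C/R$. Summing over pairs,
$$\mathbb E_{\rm ray}[\ell(\Delta_{\rm out})]\le C/R\le C\,\mathbb E_{\rm ray}\big[\mathbf 1\{u\in[K,K+1]\}\big].$$

*Rays on which $u>K$ throughout.* Here $\Delta_{\rm out}=u$, and $G_S\ge c\omega(u)$ by Lemma 1(3). Distinguishing $u\le\delta'R$ from $u>\delta'R$, we get for $R\geq1/\delta'$
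$$\ell(u)\le C\delta'R\,(z\cdot z_+)G_S+Ce^{-\delta'R/2}.$$

Integrating over all rays and using (13) proves (14).

**Step 3: a test function.** Put
$$Y=J_0+F-F(\vartheta^*)-C_1|\vartheta-\vartheta^*|^2.$$
Then $Y(\vartheta^*)=0$. If $C_1$ is large, (12) and Lemma 6 give
$$Y\le-\varepsilon_1\sqrt Q-|\vartheta-\vartheta^*|^2\quad\text{on }\mathcal K\text{ near }\vartheta^*.\tag{15}$$
By (5), (7) and (A3), there are $\kappa_1>0$ and $C_2>0$ such that
$$\mathcal LY\ge\eta N+\kappa_1\Gamma-C_2a.\tag{16}$$

We also need a lower bound on the noise in $Y$. We have $\langle G,\nabla J_0(\vartheta^*)z\rangle=G_S(z\cdot z_0)/|S|$ and $\langle G,\vartheta z\rangle=\langle G,h\rangle/R=O(1/R)$. So on the event $u\in[K,K+1]$, (10) and (A2) give
$$\langle G,\nabla Y\,z\rangle\ge3c_1-c_1-C/R-C|\vartheta-\vartheta^*|\ge c_1.$$
Averaging over the batch reduces a second moment by at most the factor $B$. Taylor's formula therefore yields, for some $c_2>0$,
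$$R^2\,\mathbb E\big(Y(\vartheta')-Y(\vartheta)\big)^2\ge c_2V-Ca/R^2.\tag{17}$$

**Step 4: a submartingale.** By (8) and (14), there are $c_3,C_3>0$, independent of $\delta'$, such that
$$\mathcal LQ\ge c_3a-C_3\big(V+\delta'N+e^{-\delta'R/2}+\sqrt Q\,\Gamma\big).\tag{18}$$
Define
$$M_1=\frac{2C_2+2}{c_3},\qquad M_2=\frac{M_1C_3}{c_2},\qquad\delta'=\min\Big\{1,\frac\eta{2M_1C_3}\Big\},\qquad T=Y+M_1Q+M_2Y^2.$$
Choose a closed ball $U$ of radius $r$ around $\vartheta^*$ so small that all the estimates above hold on it, and
$$|M_2Y|\le\tfrac14,\qquad M_1C_3\sqrt Q\le\tfrac{\kappa_1}2,\qquad M_1\sqrt Q\le\tfrac{\varepsilon_1}2,\qquad a\ge ce^{-\delta'R/4}.$$
The last condition can be met because $\vartheta^*$ has a top tie at some point of $\mathcal X$. A small neighborhood of that point has positive probability, and on it $\Delta\le\delta'R/4$.

We have
$$\mathcal LT=(1+2M_2Y)\,\mathcal LY+M_2R^2\,\mathbb E\big(Y(\vartheta')-Y(\vartheta)\big)^2+M_1\mathcal LQ.$$
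Insert (16), (17) and (18). The nonnegative quantities $N$, $\Gamma$ and $V$ all receive nonnegative coefficients. So on $U$, for all large $R$,
$$\mathcal LT\ge2a-Ca/R^2-Ce^{-\delta'R/2}\ge a.\tag{19}$$
On the other hand, $T(\vartheta^*)=0$, and (15) gives
$$T\le\tfrac34Y+M_1Q\le-\tfrac34|\vartheta-\vartheta^*|^2\quad\text{on }\mathcal K\cap U.\tag{20}$$

**Step 5: the contradiction.** Choose $\theta^n$ and $R_n\to\infty$ with $\theta^n/R_n\to\vartheta^*$ and $\pi(\theta^n)\to1$. Start the algorithm at $\theta^n$, and let $t_n$ be the exit time of $\theta_t/R_n$ from $U$. For fixed large $n$, the drift in (19) is bounded below by a positive constant, so $t_n$ has finite mean. Optional stopping gives
$$\mathbb E\,T(\theta_{t_n}/R_n)\ge T(\theta^n/R_n)\to0,\qquad\mathbb E\,\pi(\theta_{t_n})\ge\pi(\theta^n)\to1.$$

The exit point lies within $C/R_n$ of $\partial U$, and $\pi(\theta_{t_n})\to1$ in probability. By the definition of $\mathcal K$, any deterministic sequence of exit points along which $\pi\to1$ has all its limit points in $\mathcal K\cap\partial U$. So (20) implies that $T(\theta_{t_n}/R_n)\le-r^2/2$ with probability tending to one. Since $T$ is bounded near $U$, this contradicts the first inequality above. $\square$

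## 5 Convergence of SGD with growing batches

We now show that sampling noise is responsible for Proposition 1. Let $K=2$ and $v=\theta_1-\theta_2=(w,b)$. For $w\ne0$, let $\mathcal P(v)$ be the density of $v\cdot z/|v|$ at zero. This is a version of the low-density separation criterion (Ben-David et al., 2009; Pavlidis et al., 2016). We let the batch size $B_t$ depend on time, with $B_t=\infty$ meaning a population gradient step.

**Proposition 2.** *Let $\lambda\in[0,1]$ and $\eta>0$, and let $\rho\in C^2(\mathbb R^d)$ have compact support. Let $v^\circ$ be a nondegenerate local minimizer of $\mathcal P$ on the unit sphere, with $\mathcal P(v^\circ)>0$. For every $\delta>0$ there are $r,R_0>0$ with the following property. If*
$$|v_0|\ge R_0,\qquad\big|v_0/|v_0|-v^\circ\big|\le r,\qquad B_t\ge\log^2(|v_0|+t),$$
*then $v_t/|v_t|\to v^\circ$ with probability at least $1-\delta$.*

*Proof.* Write $\psi(h)=\chi(h_1-h_2)$, $L(v)=\mathbb E\chi(v\cdot z)$, $R=|v|$ and $\hat v=v/R$. The step $\delta v$ is bounded and has mean $-2\eta\nabla L$. Choose a spherical cap $U$ around $v^\circ$ such that, on the closed cap of twice its radius, $v^\circ$ is the only critical point and the only minimizer of $\mathcal P$. We work with $\hat v\in U$ and large $R$.

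The density $f_v(s)$ of $v\cdot z$ is jointly $C^2$ in $(v,s)$. By scaling and the exponential decay of $\chi$,
$$\nabla L(v)=R^{-2}\int\chi(s)\,(\nabla_vf)_{\hat v}(s/R)\,ds=c_\chi\nabla\big(\mathcal P(v)/|v|\big)+O(R^{-3}),$$
where $c_\chi=\int\chi>0$. Also $\mathbb E\,\chi'(v\cdot z)^2\le C/R$, so $\mathbb E|\delta v|^2\le C(R^{-4}+R^{-1}/B_t)$.

Since $\mathcal P$ is homogeneous of degree zero, $\nabla\mathcal P$ is orthogonal to $v$. It follows that
$$\mathbb E[\mathcal P(v+\delta v)-\mathcal P(v)]\le R^{-3}\big(-c|\nabla\mathcal P(\hat v)|^2+C/R+C/B_t\big),$$
$$c/R\le\mathbb E\big[|v+\delta v|^2-|v|^2\big]\le C/R.$$

The increments of $|v_t|^2$ are nonnegative and bounded. Hence $1/\log R$ has drift at most $-cR^{-3}/\log^2R$. Moreover, $|v_t|^2\le|v_0|^2+Ct$, so $B_t\ge c\log^2|v_t|$. For a large constant $C'$, the process
$$W_t=\mathcal P(v_t)-\mathcal P(v^\circ)+C'/\log|v_t|,$$
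stopped when $\hat v_t$ leaves $U$, is therefore a nonnegative supermartingale. Its drift is at most $-c|\nabla\mathcal P(\hat v_t)|^2|v_t|^{-3}$. At an exit, $W_t$ exceeds a fixed positive constant. Since $W_0$ can be made arbitrarily small, Ville's inequality bounds the probability of an exit by $\delta$.

Suppose that there is no exit. Then almost surely $W_t$ converges, $\sum_t|\nabla\mathcal P(\hat v_t)|^2|v_t|^{-3}<\infty$, and $|v_t|\to\infty$. The increasing process $\log|v_t|$ has drift at most $C|v_t|^{-3}$, so $\sum_t|v_t|^{-3}=\infty$. Thus a subsequence of $\hat v_t$ tends to $v^\circ$. As $\mathcal P(v_t)$ converges, its limit is $\mathcal P(v^\circ)$, and so $\hat v_t\to v^\circ$. $\square$

**(Gaussian model) An example where both propositions apply:** Let $y$ be uniform on $\{\pm1\}$, and let $x\mid y\sim\mathcal N(y\mu,\sigma^2I_d)$ with $|\mu|\ge\sigma$. Multiply both class densities by a smooth radial cutoff of large radius and renormalize. Appendix B verifies Assumption 1 and the hypotheses of Proposition 2 at $v^\circ=(\mu/|\mu|,0)$, which is the Bayes classifier.

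Start from a confident model close to $v^\circ$, and use either hard or conjugate labels. Population gradient descent converges in direction to the Bayes classifier. With high probability, so does SGD with $B_t=\lceil\log^2(|v_0|+t)\rceil$. With any constant batch size, the accuracy almost surely becomes exactly $1/2$ and stays there.

## 6 Limitations and outlooks

We have shown that online self-training can collapse with probability one on a stationary, balanced stream, and that no constant step size or batch size prevents this. Several questions remain.

First, for pure conjugate labels with $K\ge3$ we do not exclude the merging alternative in Proposition 1(b). The only missing estimate is (8), which fails because the entropy gradient vanishes at ties.

Second, we give no bound on the time to collapse. It may be extremely long when $\eta/B$ is small, so our result does not by itself explain the time scales seen in experiments.

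Third, we adapt a linear head with intercepts over fixed bounded features. Adapting inner layers, adding momentum and allowing unbounded features all require further arguments.

Finally, Proposition 2 is local and binary. The slowest growth of the batch size that prevents collapse is unknown.

## Appendix A: Proof of Lemma 1

Let $k^*=k(h)$ and $\bar\Delta=\sum_kp_k\Delta_k$. We have $e^{-\Delta_k}/K\le p_k\le e^{-\Delta_k}$, so $0\le\bar\Delta\le K/2$. Direct computation gives
$$\psi=\log\Big(1+\sum_{k\ne k^*}e^{-\Delta_k}\Big)+(1-\lambda)\bar\Delta,$$
$$-G_k=p_k\big(\lambda+(1-\lambda)(\Delta_k-\bar\Delta)\big)\qquad(k\ne k^*).$$
Table 1 shows that $\sum_kG_k=0$. Since $\omega$ is decreasing, these formulas prove items 1 and 3. Differentiating the formula for $\psi$ twice in the variables $\Delta_k$ produces terms bounded by $C\sum_{k\ne k^*}\omega(\Delta_k)$, which proves item 4.

For item 2, we have
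$$\langle G,h\rangle=-\sum_kG_k\Delta_k=\lambda\bar\Delta+(1-\lambda)\operatorname{Var}_p(h).$$
This is continuous and nonnegative, and it vanishes only when all scores are equal. The upper bound follows from item 1, because $\ell(t')\le C\ell(t)$ for $t'\ge t\ge0$.

For the lower bound, note that $\bar\Delta\ge\Delta e^{-\Delta}/K$ and $\operatorname{Var}_p(h)\ge\Delta^2e^{-\Delta}/K^2$. So $\langle G,h\rangle\ge c\ell(\Delta)$ when $\Delta\ge1$. When $\Delta\le1$, we use $G_{k^*}=\lambda(1-p_{k^*})+(1-\lambda)p_{k^*}\bar\Delta\ge\lambda/(eK)$. $\square$

## Appendix B: Verification of the examples

**1. (Convex support):** Let $\rho$ be positive and Lipschitz on a convex body $\mathcal X$, and zero outside it. Then $\log\rho$ is Lipschitz on $\mathcal X$. For $x,x_0\in\mathcal X$,
$$\rho(x_0+s(x-x_0))\ge e^{-C(1-s)}\rho(x)\ge s^C\rho(x).$$
So condition (i) holds for every ball $\mathcal B\subset\mathcal X$. Condition (ii) holds if $\mathcal B$ is a small ball around the origin, or if $\mathcal X$ lies in the nonnegative orthant.

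**2. (Gaussian model):** Let the cutoff be $\chi_0(|x|/D)$, where $\chi_0$ is smooth, nonincreasing, equal to one on $[0,1/2]$ and zero on $[1,\infty)$. For $|x_0|\le D/2$, the cutoff at $x_0+s(x-x_0)$ is at least its value at $x$. So the argument above verifies Assumption 1 for a small ball around the origin. Both classes use the same cutoff and have the same normalizing constant, so the Bayes classifier is still $\operatorname{sign}(\mu\cdot x)$.

Without the cutoff, and with $|w|=1$,
$$\mathcal P(w,b)=\sqrt{\frac{1+b^2}{2\pi\sigma^2}}\,\exp\Big(-\frac{b^2+(w\cdot\mu)^2}{2\sigma^2}\Big)\cosh\frac{b\,(w\cdot\mu)}{\sigma^2}.$$
Let $\phi$ be the angle between $w$ and $\mu$. The quadratic part of $\log\mathcal P$ at $v^\circ$ is
$$\frac{|\mu|^2}{2\sigma^2}\,\phi^2+\frac12\Big(1-\frac1{\sigma^2}+\frac{|\mu|^2}{\sigma^4}\Big)b^2,$$
which is positive definite when $|\mu|\ge\sigma$.

With the cutoff, $v^\circ$ remains a critical point, because the density is invariant under $x\mapsto-x$ and under orthogonal maps fixing $\mu$. As $D\to\infty$, the function $\mathcal P$ converges in $C^2$ near $v^\circ$ to the expression above. So for large $D$, the point $v^\circ$ is a nondegenerate local minimizer with $\mathcal P(v^\circ)>0$. $\square$
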